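# The price of forbidding spaces in equidistant double- and multi-row facility layout

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-row equidistant facility layout problem, $d$ departments of unit length are placed on $m$ rows so that a non-negatively weighted sum of their horizontal distances is minimized. Optimal layouts may need many spaces, and earlier work bounds how many. We ask how much is lost when the spaces are not available. We prove that every double-row layout can be turned in polynomial time into a space-free layout of at most 4.592 times its cost. The best possible factor is exactly 2 for binary weights and strictly larger than 2 for general weights. With three or more rows no constant factor exists. We then limit the number of columns instead. For all $d>m\ge2$ we determine the smallest number of columns for which the worst-case loss factor is finite, and the smallest for which it equals 1. The two numbers coincide for odd $m$. For even $m$ they are about $2d/(m+2)$ and $2d/(m+1)$, and between them the loss is bounded by an absolute constant. For every even $m\ge8$ the best constant is exactly 2.

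## 1 Introduction

An instance of the Multi-Row Equidistant Facility Layout Problem (MREFLP) consists of $d$ departments of unit length, $m$ rows, and pairwise weights $w_{ij}\ge0$. The case $m=2$ is the double-row problem (DREFLP). Anjos, Fischer and Hungerländer [3, Theorem 1] show that some optimal solution lies on the integer grid. We therefore define a *layout* as a map $\alpha\colon[d]\to\{1,2,\dots\}$ that assigns at most $m$ departments to each column. Its cost is

$$\sum_{i<j}w_{ij}\,|\alpha(i)-\alpha(j)|,$$

and $v$ denotes the minimum cost.

An optimal layout may leave many positions empty. By [3, Theorem 2], see also [4], about $2d/(m+1)$ columns suffice to preserve an optimal solution. With two rows this means a floor one third longer than the departments require, and about $d/3$ dummy departments in the optimization models. This paper asks what the spaces are worth: by what factor can the optimal value grow if they are withdrawn?

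**Space-Free Layout.** A layout is *space-free* if every row is filled from a common left border without gaps. Equivalently, the column sizes are non-increasing. Let $v^{\mathrm{sf}}$ be the minimum cost of such a layout. Space-free layouts were studied by Hungerländer and Anjos [10] and, for two rows under the name corridor allocation, by Amaral [2]. Exact methods for the problems with and without spaces are given in [9], and combinatorial lower bounds for the double-row problem in [6].

The closest comparison of optimal values that we know is in [7]: for equal lengths, $v$ is at most the single-row optimum divided by $m$. This does not bound $v^{\mathrm{sf}}/v$, because the single-row optimum can be arbitrarily large relative to $v$. We know of no earlier bound on $v^{\mathrm{sf}}/v$ that is independent of $d$ and of the weights.

Pushing the departments to the left gives no such bound, since it may separate two departments that face each other and have a very large weight. We keep the columns intact and fold the layout recursively until the half-empty columns meet in pairs. For two rows this gives $v^{\mathrm{sf}}\le4.592\,v$ (Theorem 2). The best constant is 2 for binary weights, the duplex arrangement problem of [1], and exceeds 2 in general (Theorems 5 and 6).

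Both restrictions are needed. For $m\ge3$ the ratio can grow linearly in $d$ (Observation 7). If unequal lengths are allowed, two connected departments of lengths 1 and 2 already give $v=0<v^{\mathrm{sf}}$.

**Layout on a Short Floor.** For general $m$ we also consider the minimum cost $v_k$ of a layout in the columns $1,\dots,k$. Theorem 8 shows that the worst-case ratio $v_k/v$ is infinite below one explicit threshold for $k$, equals 1 from a second threshold on, and is bounded by an absolute constant in between. For even $m\ge8$ the best constant is 2.

**A Toy Example.** Take six departments with $w_{12}=w_{13}=w_{14}=w_{25}=w_{26}=1$ and all other weights zero. Figure 1 shows optimal double-row layouts with and without spaces.

```
a.)  3  1  2  6        b.)  3  1  5
     .  4  5  .             4  2  6
```

Figure 1: a.) With spaces the cost is 3. b.) Without spaces the cost is 4.

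**Outline.** Section 2 reduces the question to a problem on weighted paths. Section 3 treats two rows, and Section 4 any number of rows. Section 5 lists what remains open.

## 2 The structure of folded layouts

### 2.1 Loads and foldings

Deleting an empty column increases no distance. So let $\alpha$ be a layout whose non-empty columns are $1,\dots,k$. We regard these columns as the vertices of a path with edges $e_i=\{i,i+1\}$. The *load* $c(e_i)$ is the total weight between the departments in columns $\le i$ and those in columns $>i$. The cost of $\alpha$ is then the total load

$$C:=\sum_{i=1}^{k-1}c(e_i).$$

We add fictitious edges $e_0$ and $e_k$ of load zero, so that every interval of vertices has two boundary edges. For $X\subseteq[k]$, let $\delta(X)$ be the total load of the edges with exactly one end in $X$. Then

$$\delta(X\,\triangle\,Y)\le\delta(X)+\delta(Y).\tag{1}$$

A vertex is a *mark* if its column holds at most $m/2$ departments. A *folding* is an ordered partition of $[k]$ into *cells*, each of which is a single vertex or a pair of marks. It is *complete* if all marks are paired, except possibly one that forms the last cell. We use the same terms for ordered partitions of an interval.

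Each cut between two consecutive cells determines a *tail*, the union of the cells to its right. If $f(i)$ is the position of the cell containing $i$, the *cost* of the folding is

$$\sum_{i=1}^{k-1}c(e_i)\,|f(i+1)-f(i)|=\sum_{\text{tails }T}\delta(T).\tag{2}$$

**Observation 1** *If a folding $f$ has $t$ pairs, then $f\circ\alpha$ is a layout with $k-t$ columns and cost at most (2). If $m=2$ and $f$ is complete, this layout is space-free.*

**Proof.** Two marks fit into one column. For $a<b$ we have $|f(b)-f(a)|\le\sum_{a\le i<b}|f(i+1)-f(i)|$, and the weighted sum of these inequalities gives the cost bound. If $m=2$ and $f$ is complete, every new column except possibly the last is full. □

### 2.2 Group instances

Our lower bounds use the reverse construction. Given sizes $n_1,\dots,n_k\le m$ and loads $c(e_i)$, the *group instance* has disjoint groups $G_i$ of $n_i$ departments. Any two departments in the same group have weight $M$. One representative of $G_i$ and one of $G_{i+1}$ have weight $c(e_i)$, and all other weights are zero.

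Placing $G_i$ in column $i$ shows that $v\le C$, while a layout that splits a group costs at least $M$. We always take $M$ larger than the lower bound to be proved, so only layouts that keep each group in one column need to be examined. Departments with all weights zero can be added to reach a prescribed value of $d$.

## 3 The price of space-free double-row layouts

Throughout this section $m=2$. Merging two neighboring half-empty columns increases no distance. Hence $v^{\mathrm{sf}}$ is attained by a layout in which all columns, except possibly the last, are full.

### 3.1 A constant upper bound

Put $\lambda:=3.6$ and $\gamma:=1+\frac{\lambda+1}{\ln\lambda}<4.592$.

**Theorem 2** *From any layout of an instance of the (DREFLP) one can compute in polynomial time a space-free layout of at most $\gamma$ times its cost. In particular $v\le v^{\mathrm{sf}}\le\gamma v$.*

The proof treats the loads scale by scale. Fix thresholds $0=\tau_0<\tau_1<\dots<\tau_L$ such that no load exceeds $\tau_L$. The *level* $\ell(e)$ of an edge is the least $j$ with $c(e)\le\tau_j$. The next lemma builds a folding in which each cut pays for at most two edges per threshold.

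**Lemma 3** *Let $0\le j\le L$. Let $I$ be an interval whose internal edges have level at least $j$ and whose boundary edges have level at most $j$. Then there are a complete folding $\Phi(I)$ of $I$ and an injective map $T\mapsto e$ from its tails to the internal edges of $I$ such that*

$$\delta(T)\le c(e)+\tau_{\ell(e)}+2\sum_{i=j}^{\ell(e)-1}\tau_i.\tag{3}$$

*Here $\delta$ refers to the whole path.*

**Proof.** A single vertex has no tails, so the claim is trivial for it. We use downward induction on $j$. Removing the internal edges of level $j$ splits $I$ into intervals, called *blocks*. Each block $B$ is a single vertex or satisfies the hypothesis with $j+1$. So $\Phi(B)$ is available.

Call an interval even or odd according to its number of marks. For an odd block, the last cell of $\Phi(B)$ is its unpaired mark. Start with $J=I$ and an empty list of cells, and apply the following steps until $J$ is empty.

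- (a) If $J$ is a single block $B$, append $\Phi(B)$ and remove $B$ from $J$.
- (b) If $J$ has several blocks and one of its two end blocks $B$ is even, append $\Phi(B)$ and remove $B$ from $J$.
- (c) Otherwise $J$ has two distinct odd end blocks $B$ and $B'$. Append $\Phi(B)$ and then $\Phi(B')$ in reverse order. Their unpaired marks are now neighbors; unite them into one cell. Remove $B$ and $B'$ from $J$.

Only step (a) can leave a mark unpaired, and that mark is then the last cell. So the result $\Phi(I)$ is a complete folding. It has two kinds of cuts.

First consider a cut between the cells of two consecutive steps. Its tail is the interval $J$ that remains after the earlier step. Both boundary edges of $J$ have load at most $\tau_j$. At least one of them, say $e$, joins $J$ to a block just removed, and we assign the tail to $e$. This edge has level $j$, so $\delta(J)\le c(e)+\tau_j$ is (3). Different steps give different edges, because $e$ had both ends in $J$ before this step and never has again.

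Every other cut comes from a cut of $\Phi(B)$ or $\Phi(B')$ in some step. Let $T'$ be its tail in the folding of that block, $T$ its tail in $\Phi(I)$, and $J$ the interval at the start of the step. Then

$$T=\begin{cases}T' & \text{in step (a)},\\ (J\setminus B)\cup T' & \text{for the block } B \text{ in step (b) or (c)},\\ (J\setminus B)\setminus T' & \text{for the block } B' \text{ in step (c)}.\end{cases}$$

In the last two cases $T=(J\setminus B)\,\triangle\,T'$, and $J\setminus B$ is an interval whose boundary edges have load at most $\tau_j$. By (1) we get $\delta(T)\le\delta(T')+2\tau_j$ in all cases. Assign $T$ to the edge assigned to $T'$. Then (3) follows by induction. These edges lie inside the blocks, so the map remains injective. □

**Proof.** (of Theorem 2) Apply Lemma 3 with $I=[k]$ and $j=0$. If all loads are zero, the folding has cost zero. Otherwise let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive loads. Choose $U$ uniformly in $[0,1)$. As positive thresholds take the numbers $\lambda^{i+U}$, $i\in\mathbb Z$, that lie in $[c_{\min},\lambda c_{\max}]$.

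If $c(e)=0$, the right-hand side of (3) is zero. If $c(e)>0$, summing the geometric series bounds it by

$$c(e)+\frac{\lambda+1}{\lambda-1}\,\tau_{\ell(e)}.$$

Moreover $\log_\lambda(\tau_{\ell(e)}/c(e))$ is uniform in $[0,1)$, so the expectation of $\tau_{\ell(e)}$ is $c(e)(\lambda-1)/\ln\lambda$. By (2) and injectivity, the expected cost of the folding is at most $\gamma C$. Hence some $U$ gives cost at most $\gamma C$, and Observation 1 yields the layout.

The folding depends on $U$ only through the ordered partition of the edges into non-empty levels. This partition is unchanged if all thresholds are scaled down until one of them meets a positive load. It therefore suffices to try the at most $k-1$ sequences $(c(e)\lambda^i)_{i\in\mathbb Z}$ with $c(e)>0$ and keep the best result. Each trial takes polynomial time. □

Geometric thresholds with a random offset are a standard device, and the expression defining $\gamma$ is familiar from randomized linear search [5, 11].

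By Theorem 2, an approximation algorithm for the (DREFLP) with spaces gives one for the space-free problem, and conversely, at the loss of a factor $\gamma$. The theorem also has a form that does not involve the weights.

**Corollary 4** *For every double-row layout $\alpha$ there is a random space-free layout $\beta$ such that $\mathbb E\,|\beta(i)-\beta(j)|\le\gamma\,|\alpha(i)-\alpha(j)|$ for all departments $i,j$.*

**Proof.** The proof above gives a complete folding of cost at most $\gamma C$ for every non-negative load vector. By the minimax theorem there is a distribution on complete foldings with $\mathbb E\,|f(i+1)-f(i)|\le\gamma$ for all $i$. Take $\beta=f\circ\alpha$. □

### 3.2 Binary weights

**Theorem 5** *If all weights are 0 or 1, then $v^{\mathrm{sf}}\le2v$. The factor 2 is best possible.*

**Proof.** Suppose first that the graph of the weights is connected. Take an optimal layout with $k$ non-empty columns. Every load is at least 1, so $v\ge k-1$. List the departments column by column, ordering each full column at random, and cut the list into consecutive pairs.

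A cut of the new layout has an even number of departments to its left. So it is either an old cut with this property, or it splits an old column $i$ containing departments $x,y$. In the second case the old cuts $e_{i-1}$ and $e_i$ both have an odd number of departments to their left, and the expected new load is

$$\tfrac12\big(c(e_{i-1})+c(e_i)\big)+w_{xy}.$$

Thus every old load is counted with total coefficient at most 1. The first column is not split, so the expected cost is at most $v+(k-1)\le2v$.

In general $v$ is the sum of the optimal values of the components. Treat each component as above. Join the components of odd size in pairs, reversing the second so that the two half-empty columns can be merged. Concatenate the results, putting a leftover odd component last. This adds no cost.

For sharpness, take a path on $n\ge2$ vertices and attach leaves until each path vertex has degree 3. Then $d=2n+2$. Put each path vertex in a column with one of its leaves, and the two remaining leaves at the ends. This shows $v\le n+1$. All degrees are odd, so every non-empty proper vertex set of even size is left by a positive even number of edges. Hence each of the $n$ cuts of a layout with full columns has load at least 2, and $v^{\mathrm{sf}}\ge2n$. □

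### 3.3 A lower bound above two

**Theorem 6** *There is an instance of the (DREFLP) with $d$ even and $v^{\mathrm{sf}}>2v$.*

The proof starts from a spreading inequality in the sense of [8]: $4r$ distinct non-zero integers have absolute values summing to at least $4r^2+2r$. We show that near-equality forces a rigid shape that cannot be completed cheaply.

**Proof.** Let $n$ be a large multiple of 6 and let $r=n^3$. The constants in $O(\cdot)$ are absolute. We build a path from seven consecutive pieces

$$Q_1,\ P_1,\ P_2,\ P_3,\ Q_2,\ P_4,\ Q_3.$$

Each $Q_i$ has $r/6$ vertices. Each $P_i$ has $2r+1$ vertices, and its middle vertex $u_i$ is a mark. There are no other marks.

Each $P_i$ consists of $u_i$ and two *arms*. We number the vertices of an arm $x_1,\dots,x_r$, starting next to the mark $x_0$, and call $x_{r-n}$ its *tip*. The four arms between $u_1$ and $u_3$ are *inner*. The other four, which adjoin some $Q_i$, are *outer*. The loads are the sum of three parts.

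1. The edge $x_{i-1}x_i$ of each arm receives $r-i+1$.
2. Each edge receives $n$ on the two subpaths that join the tips of inner arms across the borders $P_1P_2$ and $P_2P_3$.
3. Each edge receives 4 on the three subpaths obtained by extending the $Q_i$ to the tips of the adjoining arms.

Thus $C=4r^2+6r+O(n^2)$. Consider the group instance with size 1 at the marks and size 2 elsewhere. It suffices to show that no complete folding has cost at most $2C$. Suppose that $f$ is such a folding.

The marks form two pairs. Call each pair together with its four arms a *star*, and call the position of the pair its *center*. For an arm vertex $x$ in a star with center $z$, let $D(x)$ be the total length under $f$ of the edges between $x$ and its mark. A star contributes

$$\sum_xD(x)\ \ge\ \sum_x|f(x)-z|\ \ge\ 4r^2+2r\tag{4}$$

to the cost of part 1. Since $2C=2(4r^2+2r)+8r+O(n^2)$, we obtain three facts.

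- (A) For each star, both inequalities in (4) have slack $O(r)$.
- (B) The subpaths in part 2 have total length $O(n^2)$.
- (C) The subpaths in part 3 have total length at most $2r+O(n^2)$.

*The shape of a star.* If $q$ of its vertices lie outside the *window* $[z-2r,z+2r]$, the second inequality in (4) has slack at least $q^2/4$. By (A), the star occupies all but $O(n^2)$ positions of its window.

Let $y$ be the tip of one of its arms. The quantity $D(x)-|f(x)-z|$ is non-decreasing along the arm, and there are $n+1$ vertices from $y$ on. So (A) gives

$$D(y)-|f(y)-z|=O(n^2).\tag{5}$$

These $n+1$ vertices contribute at least $(n+1)D(y)$ to $\sum_xD(x)$. The other vertices of the star contribute at least $4r^2+2r-2r(n+1)$. Hence (A) also gives $D(y)\le2r+O(n^2)$. Since $D(y)\ge r-n$, we conclude that

$$r-O(n^2)\le|f(y)-z|\le2r+O(n^2).\tag{6}$$

We say that the arm *points* to the side of $z$ on which its tip lies. If a vertex $x$ before the tip lies on the other side, then $D(y)\ge2|f(x)-z|+|f(y)-z|$. By (5), only $O(n^2)$ vertices of the arm lie on the other side. Each side of $z$ holds $2r\pm O(n^2)$ vertices of the star. So for large $n$ exactly two arms point to each side.

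*The position of the two stars.* Let $z<z'$ be the centers. The windows can share only $O(n^2)$ positions, so $z'-z\ge4r-O(n^2)$. The mark $u_2$ is not paired with both $u_1$ and $u_3$. Hence a subpath of part 2 joins tips of different stars, and (B) and (6) give $z'-z\le4r+O(n^2)$.

The stars therefore occupy all but $O(n^2)$ positions of $H=[z-2r,z'+2r]$, and every $Q_i$ has a vertex outside $H$. If an arm points toward the other center, then by (6) its tip is at distance at least $3r-O(n^2)$ from the outside of $H$. By (C), this arm is not outer.

So all outer arms point away from the other center, and each star has at most two outer arms. Both arms of $u_4$ are outer, so $u_4$ is paired with $u_2$. The two arms adjoining $Q_2$ then belong to different stars and point away from each other. Their tips are at distance at least $z'-z\ge4r-O(n^2)$. This contradicts (C). □

## 4 Extending the results to the multi-row case

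### 4.1 Space-free layouts

**Observation 7** *For all $m\ge3$ and $n\ge1$ there is an instance with $d=(2m-1)n$ and $v^{\mathrm{sf}}>\frac n2v$.*

**Proof.** Take $2n$ groups of sizes $m,m-1,m,m-1,\dots$ with unit loads, so that $v\le2n-1$. No two groups fit into one column. In a space-free layout all groups of size $m$ therefore lie to the left of all the others. The $n$ distances between $G_{2i-1}$ and $G_{2i}$ then sum to at least $n^2$. □

### 4.2 Bounds for a limited number of columns

Let $d>m\ge2$ and $k\ge d/m$. Define $\rho(d,m,k)$ as the least $\rho\ge1$ such that $v_k\le\rho v$ for all non-negative weights, and as $\infty$ if there is none. It is non-increasing in $k$. Put

$$k_0:=\begin{cases}\left\lfloor\frac{2d}{m+1}\right\rfloor,& m\text{ odd},\\[4pt] \left\lfloor\frac{2d+2}{m+2}\right\rfloor,& m\text{ even},\end{cases}\qquad
k_1:=\begin{cases}\frac{2d}{m+1}-1,& m\text{ even and }\frac d{m+1}\in\{3,4,\dots\},\\[4pt] \left\lfloor\frac{2d}{m+1}\right\rfloor,&\text{otherwise},\end{cases}$$

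and $\rho_m:=\sup_{d>m}\rho(d,m,k_0)$.

**Theorem 8** *Let $d>m\ge2$ and $k\ge d/m$.*

1. *$\rho(d,m,k)=1$ if and only if $k\ge k_1$.*
2. *$\rho(d,m,k)<\infty$ if and only if $k\ge k_0$.*
3. *$\rho_m=1$ for odd $m$, and $\rho_m=2$ for even $m\ge8$. In the remaining cases $2<\rho_2\le\gamma$, $\ 2\le\rho_4\le3$ and $2\le\rho_6\le\frac73$.*

Parts 2 and 3 are the main statements. Part 1 is a small completion of [3, Theorem 2], which gives $k_1$ for odd $m$ and for $m=2$, $d\ge9$. For even $m\ge4$ that theorem gives an upper bound that is not always attained. The values of $k_1$ agree with [3, Table 1].

For even $m\ge4$ only a fraction of the marks must be paired to reach $k_0$ columns. The next two lemmas do this more cheaply than a complete folding.

Let $u_1<\dots<u_s$ be the marks of a path on $[k]$, where $s\ge2$. For $0<i<s$, let $e_{p_i}$ be an edge of least load between $u_i$ and $u_{i+1}$. Put $p_0=0$, $p_s=k$ and $g_i=c(e_{p_i})$. For an interval $V$, let $c(V)$ be the total load of its internal edges. The *identity folding* lists the vertices singly in their original order and has cost $C$.

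**Lemma 9** *Let $0<i<s$ and $g_{i-1}\le g_i$. In the identity folding, the interval $V=[p_{i-1}+1,u_{i+1}]$ can be rearranged in place so that $u_i$ is paired with $u_{i+1}$ and the cost increases by at most $2c(V)$.*

**Proof.** The unmarked vertices of $V$ form three possibly empty sequences, each running toward a mark:

$$A_1=(p_{i-1}+1,\dots,u_i-1),\quad A_2=(p_i,p_i-1,\dots,u_i+1),\quad A_3=(p_i+1,\dots,u_{i+1}-1).$$

For $x$ in one of them, let $\varphi(x)$ be the load of its *forward edge*, which leaves $x$ toward that mark. The forward edges are distinct internal edges of $V$. Let $\kappa(x)$ be the minimum of $\varphi$ over $x$ and all later vertices of its sequence. Then $\kappa$ is non-decreasing along each sequence.

Sort the unmarked vertices of $V$ by $\kappa$, breaking ties first by sequence and then by the order within the sequence. Finish with the cell $\{u_i,u_{i+1}\}$. Only the cuts inside $V$ change, and their old total load is $c(V)$. So it suffices to show that the cut after $x$ has load at most $3\varphi(x)$.

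At this cut an initial segment of each sequence has been placed. The cut is crossed by the following edges, at most three in total.

- For each sequence that has been started, the forward edge of its last placed vertex $y$. If $y\ne x$, then by the tie-breaking rule $y$ is last in its sequence or its successor has a larger value of $\kappa$. Hence $\varphi(y)=\kappa(y)\le\kappa(x)\le\varphi(x)$.
- The edge $e_{p_{i-1}}$, if $A_1$ has not been started. Then $x$ lies in $A_2$ or $A_3$, so $g_{i-1}\le g_i\le\varphi(x)$.
- The edge $e_{p_i}$, if exactly one of $A_2,A_3$ has been started. A placed vertex $y$ of that sequence gives $g_i\le\kappa(y)\le\varphi(x)$. □

We call this a *left move* at $i$. If $g_{i+1}\le g_i$, there is a symmetric *right move* on $[u_i,p_{i+1}]$. Both intervals lie in $[p_{i-1}+1,p_{i+1}]$. So moves whose indices differ by at least 2 act on disjoint intervals. They can be performed together, and their cost increases add.

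**Lemma 10** *Let $t\ge1$. A path with $s\ge2$ marks has a folding with at least $t$ pairs and cost at most*

1. *$2C$, if $t=1$ or $s\ge4t-1$;*
2. *$\frac73C$, if $s\ge4t-2$;*
3. *$3C$, if $s\ge3t-1$.*

**Proof.** For $t=1$, sort all vertices by their distance from $(u_1+u_2)/2$, taking the left vertex first in a tie. Every edge gets length at most 2. The marks $u_1,u_2$ become neighbors and can be united. From now on let $t\ge2$.

Rank the indices $0,\dots,s$ by increasing $g_i$, breaking ties so that $0$ and $s$ come first. Call an index a *valley* if it ranks below its neighbors. Then $0$ and $s$ are valleys, and no two valleys are adjacent. Between consecutive valleys $a<b$ the rank rises to a peak $\pi$ and then falls. So left moves are available at $a<i\le\pi$, and right moves at $\pi\le i<b$. We select moves as follows.

- If $b-a$ is even, take an available move at each of $a+1,a+3,\dots,b-1$.
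- If $b-a$ is odd, choose $q\in\{\pi-1,\pi\}$ with $q-a$ odd. Then $a<q\le b-2$. Take left moves at $a+1,a+3,\dots,q$ and right moves at $q+1,q+3,\dots,b-1$. We call the moves at $q$ and $q+1$ *twins*. Their intervals share only the vertex $u_{q+1}$.

Suppose that in total there are $N_1$ moves without a twin and $N_2$ pairs of twins. Counting marks gives $s=2N_1+3N_2$. No two of the intervals share an internal edge, so their values $c(V)$ sum to at most $C$. Any set of these moves containing no pair of twins can be performed together.

Perform the move with smaller $c(V)$ from each pair of twins, and the $\lfloor N_1/2\rfloor$ other moves with smallest $c(V)$. Their values $c(V)$ sum to at most $C/2$, so the cost is at most $2C$. The number of pairs is

$$N_2+\lfloor N_1/2\rfloor\ge\frac{s+N_2-2}4.$$

This integer is at least $t$ whenever $s+N_2\ge4t-1$, which proves 1.

It also proves 2 unless $s=4t-2$ and $N_2=0$. In that case perform the $t$ moves with smallest $c(V)$ among the $N_1=2t-1$. The cost is at most $\big(1+\frac{2t}{2t-1}\big)C\le\frac73C$.

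For 3, perform one move from each pair of twins and all other moves. This gives $N_1+N_2\ge s/3>t-1$ pairs at cost at most $3C$. □

**Proof.** (of Theorem 8) Given an instance, choose an optimal layout in columns $1,\dots,K$ with $K$ minimal. Let $n_i$ be the column sizes, and note that $K\ge2$. We use the exchange arguments of [3, Lemma 3]: no distance increases if two neighboring columns are merged, or if the first column is moved into the third. Hence

$$n_i+n_{i+1}\ge m+1\quad(i<K),\qquad n_1+n_3\ge m+1,\quad n_{K-2}+n_K\ge m+1\quad(K\ge3).\tag{7}$$

For even $m$ write $m=2h$.

• *Proof that $k_1$ columns suffice.* By (7), if $K\ge3$, the first three columns hold at least $\frac32(m+1)$ departments, and so do the last three. Splitting the columns into pairs and at most one triple gives $d\ge K(m+1)/2$. If $m$ is even, the bound for a triple is strict. For even $K\ge6$ we can then use both triples and get $d>K(m+1)/2$. Thus $K\le k_1$.

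• *Proof that $\rho(d,m,k)=\infty$ for $k<k_0$.* For odd $m$ take $k_0$ groups of size $(m+1)/2$. For even $m$ take $k_0-1$ groups of size $h+1$ and one of size $h$. This uses at most $d$ departments, and no two groups fit into one column. With zero loads we get $v=0<v_k$. Since $k_0=k_1$ for odd $m$, all claims for odd $m$ follow. From now on $m$ is even.

• *Proof that $\rho(d,m,k)>1$ for $k<k_1$.* Take $k_1$ groups with unit loads. For $k_1=2$ use the sizes $(h+1,h)$, and for $k_1=4$ use $(h,h+1,h+1,h)$. These sum to $k_1(m+1)/2\le d$. Otherwise use size $h$ at the even positions $i<k_1$ and size $h+1$ elsewhere. The sum is then $\lfloor k_1(m+1)/2\rfloor+1$. This is at most $d$, since $d=k_1(m+1)/2$ occurs only for $k_1\in\{2,4\}$.

Consecutive groups cannot share a column. So in a layout of cost at most $k_1-1$ they lie in neighboring columns. Suppose that the direction reverses at $G_i$. Then $G_{i-1}$ and $G_{i+1}$ share a column, so both have size $h$. This is impossible for $k_1\in\{2,4\}$. In the other cases $G_{i-2}$, $G_i$ and $G_{i+2}$ exist, have size $h+1$, and lie in the two columns next to the shared one, which is also impossible. So the layout needs $k_1$ columns, and $v_k>k_1-1\ge v$. This completes part 1.

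• *Proof of the upper bounds on $\rho_m$.* Let the chosen layout have $s$ marks. By (7), no two marks are adjacent, and columns 1 and 3 are not both marks. Assign each mark to its left neighbor, except that a mark in column 1 is assigned to column 2. The resulting pairs of columns are disjoint, and each holds at least $2h+1$ departments. Every other column holds at least $h+1$. Therefore $d\ge K(h+1)-s$.

There is nothing to prove unless $t:=K-k_0\ge1$. The definition of $k_0$ gives $d\le(k_0+1)(h+1)-2$, and hence

$$s\ge(t-1)(h+1)+2.$$

By Observation 1 it suffices to find a cheap folding with at least $t$ pairs. For $m=2$ we have $s\ge2t$, and the complete folding from the proof of Theorem 2 has cost at most $\gamma C$. For $m=4$ we have $s\ge3t-1$, and for $m=6$ we have $s\ge4t-2$. For $m\ge8$ we have $t=1$ or $s\ge5t-3\ge4t-1$. Lemma 10 gives the factors $3$, $\frac73$ and $2$ respectively. This also completes part 2.

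• *Proof of the lower bounds on $\rho_m$.* Take $n\ge3$ groups of sizes $h,h+1,\dots,h+1,h$ with unit loads. Then $d=n(h+1)-2$, $k_0=n-1$ and $v\le n-1$. In $n-1$ columns the two end groups must share a column, and every column is used. So the groups trace a closed walk through $n-1$ columns, and $v_{k_0}\ge2(n-2)$. Letting $n$ grow gives $\rho_m\ge2$. Finally, for $m=2$ and even $d$ we have $v_{k_0}=v^{\mathrm{sf}}$, so Theorem 6 gives $\rho_2>2$. □

## 5 Conclusions and future work

For departments of equal length and non-negative weights, all spaces of a double-row layout can be removed at a loss that is independent of the number of departments and of the weights. For any number of rows, a floor length either has an infinite worst-case loss factor or loses at most a factor 4.592, and the threshold between the two cases is $k_0$. The best constant is determined for every $m\notin\{2,4,6\}$.

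We have not determined the three remaining constants. The largest gap is for two rows, where our lower bound exceeds 2 only by an unspecified amount. It is also open whether $\rho_4=\rho_6=2$. Our results are worst-case statements, and we have not tested them computationally. A natural next step is to compare models with $k_0$ and $k_1$ columns on the benchmark instances of [3].
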